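\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}

\title{Iterative Thresholding Matches $\ell_1$ Minimization on Incoherent Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\maketitle

\begin{abstract}
Iterative thresholding is a cheap alternative to $\ell_1$ minimization for finding sparse solutions of $y=\Phi x$. For deterministic matrices, its known guarantees stop well short of the sparsity at which $\ell_1$ minimization recovers typical signals. We close this gap. Let $\Phi$ be any well-conditioned $n\times N$ matrix with coherence $O(N^{-1/2})$, and let the signal have random support, random signs and arbitrary magnitudes. We prove that if $\ell_1$ minimization succeeds at sparsity $k'$, even with probability $1/N$, then a small modification of iterative soft thresholding succeeds with high probability at sparsity $k'-\varepsilon N$, for every fixed $\varepsilon>0$. The iterates converge to the exact solution, and the bound on their entrywise error is halved every $O(\log^5N)$ iterations. For matrices with a fast transform, this gives recovery in nearly linear time up to the $\ell_1$ phase transition. The proof needs no restricted isometry property, no randomness in the matrix, and no knowledge of where the transition is.
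\end{abstract}

\section{Introduction}
Suppose that $x_o\in\R^N$ has $k$ non-zero elements and that we observe $y=\Phi x_o\in\R^n$, where $n<N$. The standard way to reconstruct $x_o$ is the convex program \cite{ChDoSa98}
\[
(\mathcal{Q}_1)\qquad \min\|x\|_1\quad\text{s.t.}\quad \Phi x=y .
\]
In large problems $\Phi$ is usually a structured matrix that is available through a fast transform. One then prefers iterative thresholding, in which a step consists of a multiplication by $\Phi$, a multiplication by $\Phi^T$ and a scalar nonlinearity. The question of this paper is how much sparsity has to be given up for that speed.

Throughout, the columns $\phi_1,\ldots,\phi_N$ of $\Phi$ have unit $\ell_2$ norm, and
\[
\mu=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|
\]
is the coherence. We write $\Phi_J$ and $x_J$ for restrictions to an index set $J$, and $\|\cdot\|_{2,2}$ for the spectral norm. The classical worst-case results are as follows.

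\begin{thm}[\cite{DoEl03,Tr04,Ma09}]
If $k<\frac12(1+\mu^{-1})$, then $\mathcal{Q}_1$ and orthogonal matching pursuit recover $x_o$. With the threshold set so as to keep $k$ elements, iterative hard thresholding converges to $x_o$ if $k\mu<1/3.1$, and iterative soft thresholding (IST) does so if $k\mu<1/4.1$.
\end{thm}

Maleki \cite{Ma09} read these bounds as an ordering in which thresholding is faster but weaker than $\ell_1$ minimization, in agreement with simulations \cite{MaDo10}. The worst-case constant for soft thresholding has since been raised to that of $\mathcal{Q}_1$ \cite{WaZe15}. However, all these conditions confine $k$ to $O(\sqrt n)$ when $N\ge2n$. On typical signals, $\mathcal{Q}_1$ works with $k$ proportional to $n$, up to a phase transition that was computed for Gaussian matrices \cite{Do06,DoTa09} and observed for many deterministic ones \cite{MoJa13}. Approximate message passing \cite{DoMaMo09} was designed to reach this transition at the cost of thresholding, but its exact-recovery theory is not available for a given deterministic matrix.

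We show that on every well-conditioned incoherent matrix, a thresholding algorithm reaches the $\ell_1$ phase transition of that same matrix, with polylogarithmically many iterations per bit of accuracy. The success of $\mathcal{Q}_1$ is the only hypothesis on the sparsity.

Section \ref{sec:alg} describes the algorithm and states the results. Section \ref{sec:geom} derives geometric estimates from the success of $\mathcal{Q}_1$, and Section \ref{sec:conv} uses them to prove convergence. Section \ref{sec:disc} compares the results with earlier work, and Section \ref{sec:concl} concludes.

\section{Iterative Thresholding Algorithm}\label{sec:alg}

\subsection{The Threshold Function}
For $K\ge2$, we call $\Phi$ \emph{$K$-incoherent} if
\[
\mu\le K/\sqrt N\quad\text{and all non-zero singular values of $\Phi$ lie in }[1/K,K].
\]
Let $C_1$ and $C_2$ be absolute constants, to be fixed in the proof, and put
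\[
\ell=\log N,\quad \alpha=\|\Phi\|_{2,2}^{-2},\quad \gamma=\frac1{4K},\quad B=K^{C_1}\ell^{5/2},\quad \Lambda=\log(11B),\quad L=\lceil K^{C_2}\ell^5\rceil .
\]
For a level $\lambda>0$ and a weight $w\in[0,1]$ define
\begin{equation}\label{eq:eta}
\eta_{\lambda,w}(z)=\sgn(z)\Big(|z|-\lambda w\,\theta(|z|/\lambda)\Big)_+,\qquad
\theta(u)=1-\frac\gamma2+\frac\gamma2\min\Big\{1,\frac{\log(1+u)}{\Lambda}\Big\}.
\end{equation}
This is soft thresholding with a threshold that rises slowly with $|z|$, from $(1-\gamma/2)\lambda w$ to $\lambda w$. The rise gives the underlying penalty a small amount of curvature.

\subsection{Thresholding Policy}
The algorithm begins by drawing independent uniform variables $U_1,\ldots,U_N$ in $[0,1]$ and setting
\[
w_j=\min\{1,U_j/\gamma\}.
\]
Thus all but about $\gamma N$ of the weights equal one. We write $\eta_\lambda$ for the map that applies $\eta_{\lambda,w_j}$ to the $j^{\rm th}$ element of a vector.

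Let $x^0=0$, let $\lambda_0$ be an integer power of two, and put $\lambda_t=2^{-t}\lambda_0$. Stage $t\ge1$ starts from $x=x^{t-1}$ and repeats $L$ times the step
\begin{equation}\label{eq:iter}
x\ \leftarrow\ \operatorname{clip}_t\Big(\eta_{\lambda_t}\big(x+\alpha\Phi^T(y-\Phi x)\big)\Big).
\end{equation}
Here $\operatorname{clip}_t$ clips each element to the box $\{x:\|x-x^{t-1}\|_\infty\le5B\lambda_t\}$. The output of the stage is $x^t$. A step costs two matrix--vector products and $O(N)$ scalar operations. The algorithm does not need to know $k$.

\subsection{Main Results}
A \emph{random $k$-sparse signal} has a uniformly random support $S$ of size $k$, and elements $x_o(j)=s_ja_j$ for $j\in S$. The $s_j$ are independent uniform signs. The magnitudes $a_j>0$ are arbitrary functions of $S$, and there is no restriction on their dynamic range.

Let $\pi(k)$ be the probability that such a signal is a minimizer of $\mathcal{Q}_1$ with $y=\Phi x_o$. A vector is a minimizer exactly when some $v$ in the range of $\Phi^T$ has $\|v\|_\infty\le1$ and agrees with its signs on its support. Hence $\pi(k)$ does not depend on the magnitudes.

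\begin{thm}\label{thm:main}
There are absolute constants $c,C_1,C_2>0$ for which the following holds. Let $\Phi$ be $K$-incoherent with $2\le K\le N^c$, and suppose that
\[
\pi(k')\ge1/N\qquad\text{and}\qquad 1\le k\le k'-N/K .
\]
Let $x_o$ be a random $k$-sparse signal and let $y=\Phi x_o+\sigma\xi$, where $\sigma\ge0$ and $\xi$ is an independent standard Gaussian vector. Then, with probability at least $1-N^{-3}$, every run of the algorithm with $\lambda_0\ge\|x_o\|_\infty$ satisfies
\[
\|x^t-x_o\|_\infty\le2B\lambda_t\qquad\text{for all $t\geq 0$ with }\lambda_t\ge\sigma .
\]
In particular, if $\sigma=0$ then $x^t\to x_o$, and the error bound is halved every $L=\lceil K^{C_2}\log^5N\rceil$ iterations.
\end{thm}

The probability is over the signal, the noise and the weights; the matrix is fixed. With noise, stopping at the last $\lambda_t\ge\sigma$ gives an entrywise error of at most $4B\sigma$. Without noise, the support can be read off as soon as $4B\lambda_t<\min_ja_j$. The proof also shows that $\lambda_0\ge\|y\|_2$ is a valid choice when $\sigma=0$.

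The same argument shows that $\mathcal{Q}_1$ has a sharp phase transition on each of these matrices.

\begin{thm}\label{thm:sharp}
Let $\Phi$ and $k'$ be as in Theorem \ref{thm:main}. If $1\le k\le k'-2N/K$, then a random $k$-sparse signal is the unique minimizer of $\mathcal{Q}_1$ with probability at least $1-2N^{-3}$.
\end{thm}

Let $k_*(\Phi)$ be the largest $k$ with $\pi(k)\ge1/2$. By Theorem \ref{thm:sharp}, $\mathcal{Q}_1$ succeeds with probability less than $1/N$ when $k\ge k_*+1+2N/K$. By Theorem \ref{thm:main}, thresholding succeeds with probability at least $1-N^{-3}$ when $k\le k_*-N/K$. Since $K$ may always be increased, the gap between the two can be made $o(N)$ at a polylogarithmic cost. We give three examples.
\begin{enumerate}
\item Unit-norm tight frames with $N=O(n)$ and $\mu=O(N^{-1/2})$ are $O(1)$-incoherent. For the union of the identity and the Walsh--Hadamard basis, recovery at any $k\le k_*-\varepsilon N$ therefore costs $O_\varepsilon(N\log^6N)$ operations per bit of accuracy.
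\item A random constant fraction of the rows of a Walsh--Hadamard matrix, with normalized columns, is $O(\sqrt{\log N})$-incoherent with high probability. Recovery up to $k_*-\varepsilon N$ again takes nearly linear time.
\item A matrix of independent entries $\pm n^{-1/2}$, with $n/N$ tending to a limit in $(0,1)$, is $O(\sqrt{\log N})$-incoherent with high probability. Here $k_*/n$ converges to the Donoho--Tanner curve \cite{OyTr18}.
\end{enumerate}

\section{Proof of the Geometric Estimates}\label{sec:geom}
We write $X\lesssim Y$ for $X\le K^CY$, where $C$ is an absolute constant that does not depend on $c$, $C_1$ or $C_2$. Since $K\ge2$, numerical constants are absorbed. The constants are chosen in the order $C_1$, $C_2$, $c$. Taking $c$ small makes $N\ge2^{1/c}$ large, and makes any fixed power of $K\ell$ smaller than any fixed positive power of $N$. Note that $K^{-2}\le\alpha\le1$.

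We use three standard inequalities.
\begin{itemize}
\item[(a)] \emph{Bounded differences} \cite{Mc89}. Let $Z$ be a function of $N$ independent variables that changes by at most $1$ when one variable changes. Then $\E e^{u(Z-\E Z)}\le e^{u^2N/8}$ for all real $u$, and $\PP(Z\le\E Z-t)\le e^{-2t^2/N}$ for $t\ge0$.
\item[(b)] \emph{Matrix Chernoff} \cite{Tr12}. Let $X_j$ be independent positive semidefinite matrices of size at most $N$ and norm at most $R$, with $\sum_j\E X_j=\beta I$. Then $\sum_jX_j\succeq\frac\beta2I$ with probability at least $1-Ne^{-\beta/(8R)}$.
\item[(c)] \emph{Gaussian moments} \cite{Pi86}. If $Z$ is a Lipschitz function of a standard Gaussian vector and $p\ge2$, then $\E|Z-\E Z|^p\le(2\sqrt p)^p\,\E\|\nabla Z\|_2^p$.
\end{itemize}

Put $\epsilon=k/N$ and $\epsilon'=k'/N$, so that $\epsilon+4\gamma\le\epsilon'$. Until the proof of Theorem \ref{thm:main}, we let $S$ contain each index independently with probability $\epsilon$. The magnitudes are extended arbitrarily to supports of other sizes.

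Call a random vector $b\in\{0,\pm1\}^N$ \emph{dominated} if its elements are independent and take each of the values $1$ and $-1$ with probability at most $\epsilon'/2$. The first lemma averages dual certificates of $\mathcal{Q}_1$. Averaging creates a margin off the support, and it lets us prescribe real values on the support in place of signs.

\begin{lem}\label{lem:cert}
Let $T$ be a random index set and $u$ a random vector in $[-1,1]^N$. Given $(T,u)$, draw $b$ with independent elements as follows. For $j\in T$, $b_j$ is a sign with mean $u_j$. For $j\notin T$, $b_j$ equals each of $\pm1$ with probability $\gamma/2$, and is zero otherwise. Suppose that the unconditional law of $b$ is dominated. Then, with probability at least $1-Ne^{-N^{1/4}}$ over $(T,u)$, there is a vector $v=\Phi^T\zeta+r$ with
\[
v_T=u_T,\qquad\|v_{T^c}\|_\infty\le1-\gamma,\qquad\|\zeta\|_2\le K\sqrt N,\qquad\|r\|_2\le2N^{3/8}.
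\]
\end{lem}
\begin{IEEEproof}
For $b\in\{0,\pm1\}^N$, let $Z(b)$ be the minimum of $\#\{j:b_j\ne0,\ v_j\ne b_j\}$ over all $v$ in the range of $\Phi^T$ with $\|v\|_\infty\le1$. Changing one element of $b$ changes $Z$ by at most $1$, and setting an element to zero does not increase $Z$.

Let $b^*$ have independent elements equal to each of $\pm1$ with probability exactly $\epsilon'/2$. Its most likely support size is $k'$, so
\[
\PP(Z(b^*)=0)\ge\pi(k')/(N+1)\ge N^{-3}.
\]
By (a), $\E Z(b^*)\le\sqrt{3N\ell/2}$, and then $\E\exp(Z(b^*)/\sqrt N)\le N$. A dominated $b$ can be obtained from $b^*$ by setting elements to zero, so it satisfies the same exponential bound. The inequalities of Jensen and Markov now give
\[
\E[Z(b)\mid T,u]\le N^{3/4}
\]
with probability at least $1-Ne^{-N^{1/4}}$.

For each $b$, fix a minimizer $\Phi^T\zeta(b)$ in the definition of $Z(b)$. The lower bound on the singular values allows us to take $\|\zeta(b)\|_2\le K\sqrt N$. Correct the $Z(b)$ mismatched elements by adding a vector $r(b)$ with $\|r(b)\|_2^2\le4Z(b)$. Then $v(b)=\Phi^T\zeta(b)+r(b)$ lies in $[-1,1]^N$ and equals $b$ on the support of $b$.

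Let $v,\zeta,r$ be the conditional means of these vectors given $(T,u)$. The norm bounds follow from convexity, and $v_j=u_j$ for $j\in T$. For $j\notin T$, the events $b_j=1$ and $b_j=-1$ make opposite contributions to $v_j$. The remaining event has probability $1-\gamma$, so $|v_j|\le1-\gamma$.
\end{IEEEproof}

From now on
\[
T=S\cup\{j:w_j<1\}.
\]
This set contains each index independently with a probability $q\le\epsilon+\gamma$. The next lemma is the only place where the coherence is used.

\begin{lem}\label{lem:good}
There is an absolute constant $C_0$ such that, with probability at least $1-N^{-8}$, all $\delta\in\R^N$ satisfy
\begin{align}
\|\delta\|_\infty&\le8K^3\big(\|\Phi\delta\|_2+N^{-1/2}\|\delta_{T^c}\|_1+N^{-1/8}\|\delta\|_2\big),\label{eq:flat}\\
\|\delta\|_2^2&\le K^{C_0}\ell\,\big(\|\Phi\delta\|_2^2+\|\delta_{T^c}\|_2^2\big).\label{eq:cond}
\end{align}
\end{lem}
\begin{IEEEproof}
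Enlarge $T$ at random to a set $T'$ that contains each index independently with probability $q'=\epsilon+2\gamma$. Fix $i$, and set
\[
u_i=0,\qquad u_j=\frac{\gamma\sqrt N}{K}\langle\phi_i,\phi_j\rangle\quad(j\ne i).
\]
Then $\|u\|_\infty\le\gamma$. Lemma \ref{lem:cert} applies to $(T',u)$, because $b$ has independent elements and each sign has probability at most $q'(1+\gamma)/2+\gamma/2\le\epsilon'/2$. For the resulting $v$, the vector $u-v$ vanishes on $T'$ and is bounded by $1$ elsewhere. We have
\[
\delta_i=\langle\phi_i,\Phi\delta\rangle-\frac{4K^2}{\sqrt N}\langle u,\delta\rangle,\qquad
\langle u,\delta\rangle=\langle\zeta,\Phi\delta\rangle+\langle r,\delta\rangle+\langle u-v,\delta\rangle .
\]
A union bound over $i$ shows that \eqref{eq:flat} holds with $T'$ in place of $T$, except with probability $N^2e^{-N^{1/4}}$. This implies \eqref{eq:flat} itself.

Condition on such a $T'$. The set $W=T'\setminus T$ contains each element of $T'$ independently with probability $\beta=(q'-q)/q'\ge\gamma$. Define $\tau>0$ by $(16K^3\tau)^2=\gamma/(80\ell)$, so that $\tau\ge N^{-1/8}$. Let $V\subset\R^{T'}$ be spanned by the eigenvectors of $\Phi_{T'}^T\Phi_{T'}$ with eigenvalue at most $\tau^2$.

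By \eqref{eq:flat} for $T'$, every unit vector in $V$ has all elements at most $16K^3\tau$ in magnitude. Hence a matrix whose columns are an orthonormal basis of $V$ has rows of squared norm at most $\gamma/(80\ell)$. Apply (b) to the outer products of the rows indexed by $W$. Except with probability $N^{-9}$,
\[
\|\delta'_W\|_2^2\ge\tfrac\gamma2\|\delta'\|_2^2\qquad\text{for all }\delta'\in V .
\]
Let $\delta$ be supported on $T$, and write $\delta=\delta'+\delta''$ with $\delta'\in V$ and $\delta''\perp V$. Since $\delta_W=0$, we have $\|\delta''\|_2^2\ge\|\delta'_W\|_2^2\ge\frac\gamma2\|\delta'\|_2^2$. Therefore
\[
\|\Phi\delta\|_2^2\ge\tau^2\|\delta''\|_2^2\ge\tfrac13\tau^2\gamma\|\delta\|_2^2 .
\]
For a general $\delta$, apply this to $\delta_T$ and use $\|\Phi_T\delta_T\|_2\le\|\Phi\delta\|_2+K\|\delta_{T^c}\|_2$. As $\tau^{-2}\gamma^{-1}\lesssim\ell$, we obtain \eqref{eq:cond}.
\end{IEEEproof}

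We call $T$ \emph{good} if \eqref{eq:flat} and \eqref{eq:cond} hold. Put
\[
d=\frac{\gamma}{22\Lambda B},\qquad m=\frac{\alpha d}{K^{C_0}\ell}.
\]
For a good $T$, inequality \eqref{eq:cond} gives
\begin{equation}\label{eq:m}
\alpha\|\Phi\delta\|_2^2+d\|\delta_{T^c}\|_2^2\ge m\|\delta\|_2^2\qquad\text{for all }\delta .
\end{equation}
We have $m^{-1}\lesssim\ell B\Lambda$ and $\Lambda\lesssim B^{1/10}$. For $c$ small, $m^{-1}\le N^{1/8}$ and $12B\le N$.

\section{Proof of Convergence}\label{sec:conv}
The main task is to show that at every level $\lambda$, the unclipped iteration has a fixed point within $B\lambda$ of $x_o$ in every element. The argument is a bootstrap. If the errors off $T$ are at most of order $B\lambda$, then the penalty has curvature about $1/B$ there. We show that this much curvature, together with \eqref{eq:flat}, limits the fluctuations of each element to about $\sqrt B\,\lambda$, up to logarithms.

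\subsection{The Penalty}
We normalize $\lambda=1$. The function $\theta$ is non-decreasing and $\frac12$-Lipschitz, and it equals $1$ on $[11B,\infty)$. On $[0,10B]$ it satisfies
\begin{equation}\label{eq:slope}
\theta'(u)=\frac{\gamma}{2\Lambda(1+u)}\ge d .
\end{equation}
For $x\ge0$, let $F(w,x)$ be the unique non-negative solution of $F=w\,\theta(x+F)$, and define
\[
\rho_w(x)=\int_0^{|x|}F(w,u)\,du .
\]

\begin{lem}\label{lem:pen}
The function $\rho_w$ is even and convex, and $x=\eta_{1,w}(z)$ if and only if $z-x\in\partial\rho_w(x)$. Moreover:
\begin{enumerate}
\item $(1-\gamma/2)w\le F(w,x)\le w$, and $F(w,x)=w$ for $x\ge11B$;
\item $|F(w,x)-F(w',x)|\le2|w-w'|$;
\item $\partial_xF(1,x)\ge\gamma/(2\Lambda(2+x))\ge d$ for $0\le x\le9B$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
The map $z\mapsto z-w\theta(z)$ is increasing on $[0,\infty)$, and it takes the value $x$ at $z=x+F(w,x)$. So $F=w\theta(z)$ is non-decreasing in $x$. Comparing with \eqref{eq:eta} gives the first assertions and part 1. For part 2, the defining equations give $|F-F'|\le|w-w'|+\frac12|F-F'|$. For part 3, we have $\partial_xF(1,x)=\theta'(z)/(1-\theta'(z))$ with $z\le x+1\le10B$, and \eqref{eq:slope} applies.
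\end{IEEEproof}

To avoid assuming the bound that we want to prove, we change the penalty for large errors off $T$. This change is made only in the analysis. Set
\[
\tilde\rho_j=\rho_{w_j}\quad(j\in T),\qquad \tilde\rho_j(x)=\rho_1(x)+\tfrac d2(|x|-9B)_+^2\quad(j\notin T).
\]
By part 3 of Lemma \ref{lem:pen}, for $j\notin T$ the derivative of $\tilde\rho_j$ increases at a rate of at least
\begin{equation}\label{eq:curv}
\max\Big\{d,\ \frac{\gamma}{3\Lambda(2+|x|)}\Big\}
\end{equation}
at the point $x$. It also has an upward jump at zero. For a good $T$, \eqref{eq:m} shows that
\[
J(h)=\frac\alpha2\|\Phi h-\sigma\xi\|_2^2+\sum_j\tilde\rho_j\big(x_o(j)+h_j\big)
\]
is $m$-strongly convex. Let $h$ be its minimizer. Then
\begin{equation}\label{eq:kkt}
f:=\alpha\Phi^T(\sigma\xi-\Phi h)\qquad\text{satisfies}\qquad f_j\in\partial\tilde\rho_j\big(x_o(j)+h_j\big)\ \text{ for all }j.
\end{equation}

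\subsection{The Fixed Point at One Level}
In this subsection $\sigma\le1$, and $\sigma$ may depend on $S$ as the magnitudes do. We first bound the average error off $T$.

\begin{lem}\label{lem:avg}
There is an event $\mathcal E$ of probability at least $1-2Ne^{-N^{1/4}}$ such that $\|h_{T^c}\|_1\lesssim N$ whenever $\mathcal E$ occurs and $T$ is good.
\end{lem}
\begin{IEEEproof}
Put $u_j=s_jF(w_j,a_j)$ for $j\in S$, and $u_j=0$ otherwise. Then $u_j\in\partial\tilde\rho_j(x_o(j))$ for every $j$. Given $S$ and the weights, the $s_j$ are independent uniform signs. Hence so are the elements $b_j$, $j\in T$, in Lemma \ref{lem:cert}. It follows that $b$ has independent symmetric elements that are non-zero with probability at most $q+\gamma\le\epsilon'$, so $b$ is dominated.

Let $\mathcal E$ be the event that the vector $v=\Phi^T\zeta+r$ of Lemma \ref{lem:cert} exists and that $\|\xi\|_2\le2\sqrt N$. The second condition fails with probability at most $e^{-N/2}$. The vector $u-\alpha\sigma\Phi^T\xi$ is a subgradient of $J$ at zero, so on $\mathcal E$ strong convexity gives $\|h\|_2\le3\sqrt N/m$.

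For $j\in T$, monotonicity of $\partial\tilde\rho_j$ gives $(f_j-v_j)h_j\ge0$. For $j\notin T$, we have $f_jh_j\ge(1-\gamma/2)|h_j|$ and $v_jh_j\le(1-\gamma)|h_j|$. Consequently,
\begin{align*}
\frac\gamma2\|h_{T^c}\|_1\le\langle f-v,h\rangle
&=\langle\alpha\sigma\xi-\zeta,\Phi h\rangle-\alpha\|\Phi h\|_2^2-\langle r,h\rangle\\
&\le\frac{\|\alpha\sigma\xi-\zeta\|_2^2}{4\alpha}+\frac{6N^{7/8}}{m}\ \lesssim\ N .
\end{align*}
\end{IEEEproof}

To pass from the average to individual elements we need concentration in the signs. This is the purpose of the random weights. A sign can be changed continuously by lowering its weight to zero and raising it again.

Condition on $S$ and on $(w_j)_{j\notin S}$, which together determine $T$. Let $\Psi$ be the standard normal distribution function. For $j\in S$, we may realize
\[
s_j=\sgn(g_j),\qquad U_j=|2\Psi(g_j)-1|
\]
with independent standard Gaussian variables $g_j$. Then $s_jw_j$ is an odd, $\gamma^{-1}$-Lipschitz function of $g_j$. For a good $T$, the minimizer $h$ is now a function of the standard Gaussian vector $\omega=(g,\xi)$. It is an odd function, because the penalties are even.

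\begin{lem}\label{lem:grad}
Suppose that $T$ is good. Then $\omega\mapsto h$ is Lipschitz with constant $9K/m$. At almost every $\omega$ for which $\mathcal E$ occurs,
\[
\|\nabla h_i\|_2\lesssim\Lambda\sqrt{\ell B}\qquad\text{for all }i .
\]
\end{lem}
\begin{IEEEproof}
Take two points $\omega$ and $\omega'$, use primes for the quantities at $\omega'$, and put $\delta=h'-h$. For $j\in S$ we claim that
\[
(f'_j-f_j)\delta_j\ge-2\,|s'_jw'_j-s_jw_j|\,|\delta_j| .
\]
If $s_j'=s_j$, part 2 of Lemma \ref{lem:pen} places $f'_j$ within $2|w'_j-w_j|$ of an element of $\partial\rho_{w_j}(x_o(j)+h'_j)$, and the claim follows from monotonicity. If $s'_j\ne s_j$, then $|f'_j-f_j|\le w'_j+w_j=|s'_jw'_j-s_jw_j|$. This proves the claim. For $j\in T\setminus S$, monotonicity gives $(f'_j-f_j)\delta_j\ge0$.

Subtract the two instances of \eqref{eq:kkt} and take the inner product with $\delta$. We obtain
\[
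Q:=\alpha\|\Phi\delta\|_2^2+\sum_{j\notin T}(f'_j-f_j)\delta_j
\le\Big(\frac2\gamma\|g'-g\|_2+\|\xi'-\xi\|_2\Big)\|\delta\|_2\le9K\|\omega'-\omega\|_2\|\delta\|_2 .
\]
On the other hand, $Q\ge m\|\delta\|_2^2$ by \eqref{eq:curv} and \eqref{eq:m}. This proves the Lipschitz bound, and it also gives
\begin{equation}\label{eq:Q}
\sqrt Q\le9Km^{-1/2}\|\omega'-\omega\|_2 .
\end{equation}

Now let $\mathcal E$ occur at $\omega$, and take $\omega'$ so close to $\omega$ that $\|\delta\|_\infty\le1$. By \eqref{eq:curv},
\[
(f'_j-f_j)\delta_j\ge\frac{\gamma\,\delta_j^2}{3\Lambda(3+|h_j|)}\qquad(j\notin T).
\]
The Cauchy--Schwarz inequality and Lemma \ref{lem:avg} give
\[
\|\delta_{T^c}\|_1^2\le Q\cdot\frac{3\Lambda}{\gamma}\big(3N+\|h_{T^c}\|_1\big)\lesssim\Lambda NQ .
\]
We also have $\|\Phi\delta\|_2\le K\sqrt Q$ and $N^{-1/8}\|\delta\|_2\le\sqrt Q$. Substituting these three bounds in \eqref{eq:flat}, and then using \eqref{eq:Q}, yields
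\[
\|\delta\|_\infty\lesssim\sqrt{\Lambda Q}\lesssim\sqrt{\Lambda/m}\;\|\omega'-\omega\|_2\lesssim\Lambda\sqrt{\ell B}\;\|\omega'-\omega\|_2 .
\]
This bounds the gradients wherever they exist, which is almost everywhere.
\end{IEEEproof}

\begin{lem}\label{lem:one}
If $C_1$ is large enough, then $\PP\big(T\text{ is good and }\|h\|_\infty>B/2\big)\le N^{-7}$.
\end{lem}
\begin{IEEEproof}
Let $\mathcal G$ be the event that $T$ is good. Since $h_i$ is odd in $\omega$, its conditional mean is zero. Apply (c) conditionally with $p=8\ell$, and then average over $S$ and $(w_j)_{j\notin S}$. By Lemmas \ref{lem:avg} and \ref{lem:grad},
\[
\big(\E|h_i|^p\mathbf 1_{\mathcal G}\big)^{1/p}\lesssim\sqrt p\,\Big(\Lambda\sqrt{\ell B}+m^{-1}\PP(\mathcal E^c)^{1/p}\Big)\lesssim\ell\Lambda\sqrt B\lesssim\ell B^{3/5}=K^{-2C_1/5}B .
\]
The implied exponents do not depend on $C_1$. We can therefore fix $C_1$ so that the left side is at most $B/(2e)$. Markov's inequality gives $\PP(\mathcal G,\ |h_i|>B/2)\le e^{-p}=N^{-8}$, and we sum over $i$.
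\end{IEEEproof}

\subsection{All Levels and the Iteration}
We return to an arbitrary fixed $\sigma\ge0$. There may be infinitely many levels, but only polynomially many of them are essentially different.

\begin{lem}\label{lem:all}
With probability at least $1-2N^{-5}$, the set $T$ is good and the following holds. For every integer power of two $\lambda\ge\sigma$, there is a vector $x_\lambda$ with
\[
x_\lambda=\eta_\lambda\big(x_\lambda+\alpha\Phi^T(y-\Phi x_\lambda)\big),\qquad\|x_\lambda-x_o\|_\infty\le B\lambda .
\]
\end{lem}
\begin{IEEEproof}
Given $\lambda$, let $J$ and $h$ correspond to the magnitudes $a_j/\lambda$ and the noise level $\sigma/\lambda$. Let $\hat a_j$ be $a_j/\lambda$ clipped to $[N^{-2},12B]$, and put $\hat\sigma=\max\{\sigma/\lambda,N^{-2}\}$. Let $\hat h$ and $\hat f$ be the minimizer and the vector \eqref{eq:kkt} for these clipped parameters.

As $\lambda$ runs through the powers of two, each clipped parameter changes value at most $3\log_2N+2$ times. So $(\hat a,\hat\sigma)$ takes at most $N^2$ values, and these values depend only on $S$. By Lemmas \ref{lem:good} and \ref{lem:one}, with probability at least $1-2N^{-5}$ the set $T$ is good, $\|\xi\|_2\le2\sqrt N$, and $\|\hat h\|_\infty\le B/2$ for all $\lambda$.

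On this event, put $h^\circ_j=\hat h_j+s_j(\hat a_j-a_j/\lambda)$ if $j\in S$ and $a_j/\lambda<N^{-2}$, and put $h_j^\circ=\hat h_j$ otherwise. We claim that $\hat f_j\in\partial\tilde\rho_j(x_o(j)/\lambda+h_j^\circ)$ for all $j$. The argument of $\tilde\rho_j$ is the same as in the clipped problem unless $a_j/\lambda>12B$. In that case both arguments have sign $s_j$ and magnitude at least $11B$, so the derivative is $s_jw_j$ at both. This proves the claim.

It follows that $J$ has the subgradient
\[
\alpha\Phi^T\Phi(h^\circ-\hat h)+\alpha(\hat\sigma-\sigma/\lambda)\Phi^T\xi
\]
at $h^\circ$, and its norm is at most $3N^{-3/2}$. By strong convexity, $\|h-h^\circ\|_2\le3N^{-3/2}/m\le1$. Hence $\|h\|_\infty\le B/2+2\le B$.

The terms added to the penalty off $T$ therefore vanish near $h$. By \eqref{eq:kkt} and Lemma \ref{lem:pen}, the vector $x_\lambda=x_o+\lambda h$ is the required fixed point.
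\end{IEEEproof}

The rest of the argument is deterministic. Clipping keeps the iterates in the region where the penalty has curvature.

\begin{lem}\label{lem:stage}
Suppose that the conclusion of Lemma \ref{lem:all} holds and that $C_2$ is large enough. If $\lambda_t\ge\sigma$ and $\|x^{t-1}-x_o\|_\infty\le2B\lambda_{t-1}$, then $\|x^t-x_o\|_\infty\le2B\lambda_t$.
\end{lem}
\begin{IEEEproof}
Write $\lambda=\lambda_t$. We have $\|x_\lambda-x^{t-1}\|_\infty\le5B\lambda$. So $x_\lambda$ lies in the box of stage $t$ and is a fixed point of \eqref{eq:iter}.

Each element of $\operatorname{clip}_t\circ\eta_\lambda$ is a non-decreasing $1$-Lipschitz function. For $j\notin T$, we have $x_o(j)=0$ and $w_j=1$, and the clipping interval lies in $[-9B\lambda,9B\lambda]$. Wherever the clipping is inactive, the input is thus at most $10B\lambda$ in magnitude. By \eqref{eq:slope}, the Lipschitz constant for such a $j$ is at most $1-d$.

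Consequently one step multiplies $x-x_\lambda$ by $R(I-H)$, where $H=\alpha\Phi^T\Phi$ and $R$ is a diagonal matrix that depends on the step. Its elements lie in $[0,1]$, and they are at most $1-d$ off $T$. For a unit vector $u$, put $\delta=Ru$. Then $\|\delta\|_2^2\le1-d\|\delta_{T^c}\|_2^2$. Using $0\preceq H\preceq I$ and \eqref{eq:m},
\[
\|(I-H)\delta\|_2^2\le\|\delta\|_2^2-\alpha\|\Phi\delta\|_2^2\le1-m\|\delta\|_2^2\le1-m\|(I-H)\delta\|_2^2 .
\]
Hence $\|R(I-H)\|_{2,2}=\|(I-H)R\|_{2,2}\le(1+m)^{-1/2}$, and
\[
\|x^t-x_\lambda\|_2\le(1+m)^{-L/2}\,5B\lambda\sqrt N .
\]
Since $m^{-1}\lesssim\ell B^{11/10}=K^{11C_1/10}\ell^{15/4}$, a suitable $C_2$ gives $L\ge4m^{-1}\log(5\sqrt N)$. The right side is then at most $B\lambda$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
The most likely value of $|S|$ is $k$, so conditioning on $|S|=k$ multiplies probabilities by at most $N+1$. For a random $k$-sparse signal, the conclusion of Lemma \ref{lem:all} therefore holds with probability at least $1-N^{-3}$. On this event Lemma \ref{lem:stage} gives the result by induction on $t$, provided that $\|x_o\|_\infty\le2B\lambda_0$.

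This condition holds if $\lambda_0\ge\|x_o\|_\infty$. When $\sigma=0$, it also holds if $\lambda_0\ge\|y\|_2$, because \eqref{eq:cond} gives $\|x_o\|_2^2\le K^{C_0}\ell\|y\|_2^2$ and we may take $C_1\ge C_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:sharp}]
Take a random signal with $k_1=\lfloor k'-N/K\rfloor$ non-zero elements of magnitude one, and let $\sigma=0$. With probability at least $1-N^{-3}$, the conclusion of Lemma \ref{lem:all} holds. For small $\lambda$, consider
\[
v=\alpha\Phi^T(y-\Phi x_\lambda)/\lambda .
\]
By Lemma \ref{lem:pen}, $v_j=s_jw_j$ on $S$, and $|v_j|\le\theta(B+1)<1$ off $S$. Thus $\|v\|_\infty\le1$, and $|v_j|=1$ exactly on $S_1=\{j\in S:w_j=1\}$.

Let $x$ be supported in $S_1$, with signs $s_j$ on its support. Then $v$ certifies that $x$ minimizes the $\ell_1$ norm among the vectors with the same measurements, and that every minimizer is supported in $S_1$. By \eqref{eq:cond}, $\Phi_{S_1}$ is injective, so $x$ is the only minimizer.

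By (a), $|S_1|\ge k_1-2\gamma N\ge k$ except with probability $e^{-2\gamma^2N}\le N^{-3}$. By symmetry, a uniformly chosen $k$-subset of $S_1$ is a uniform $k$-subset of all the indices, and its signs are independent and uniform. The theorem follows.
\end{IEEEproof}

\section{Discussion and Comparison with Other Work}\label{sec:disc}
Lowering the threshold gradually is a standard device \cite{Ma09}. Fast convergence of thresholding and related methods has been proved under coherence conditions \cite{Ma09,WaZe15,JiJiLu17} and under restricted isometry or restricted eigenvalue conditions \cite{BlDa09,XiZh13,KeLi23}. These conditions concern all sparse vectors at once, and they do not reach the phase transition for typical signals. For the identity and Walsh--Hadamard bases with $n$ a power of four, they fail already at $k$ of order $\sqrt n$, since the null space contains a vector with $2\sqrt n$ non-zero elements. The same vector limits the sharpness constant of $\mathcal{Q}_1$, so the general bounds for restarted first-order methods \cite{RoBoAs20} give a power of $N$ iterations. Theorem \ref{thm:main} covers this matrix with $k$ up to its $\ell_1$ transition.

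The closest algorithmic results concern random matrices or a bounded number of iterations. Approximate message passing follows its state evolution for Gaussian matrices, and this predicts the $\ell_1$ transition \cite{DoMaMo09,BaMo11}. For Gaussian matrices, Oymak, Recht and Soltanolkotabi \cite{OyReSo18} proved linear convergence of projected gradient descent near the transition, given $\|x_o\|_1$. Dudeja, Sen and Lu \cite{DuSeLu22} proved that the dynamics of first-order methods are universal over a class that includes randomly signed incoherent tight frames. Their result describes empirical distributions after a fixed number of iterations, and it does not give exact recovery. Our bound is entrywise, holds for all iterations simultaneously, and is uniform over the magnitudes.

A separate literature studies where $\mathcal{Q}_1$ succeeds on structured matrices. For incoherent tight frames, random signals with $k$ of order $n/\log N$ are recovered \cite{Tr08,CaPl09}. Recent preprints give linear sparsity for subsampled unitary matrices \cite{ChZh26}, and a criterion for the Gaussian phase transition that is satisfied by tight frames with $\mu=O(N^{-1/2})$ \cite{Proj26}. Our proofs use none of these results. Rather, Theorem \ref{thm:main} turns any lower bound on $\pi$ for a $K$-incoherent matrix into a guarantee for a fast algorithm.

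Several ingredients have precedents. The passage from uniform to biased signs in Lemma \ref{lem:cert} is related to the elimination and derandomization argument of \cite{CaLi11}, and spending a little extra density to gain a margin is the sprinkling method of percolation theory. Random weights in an $\ell_1$ penalty appear, for a different purpose, in the randomized lasso \cite{MeBu10}. Confining a step to an $\ell_\infty$ box in order to control curvature is familiar from matrix scaling \cite{CoMa17}. What appears to be new is the deduction of \eqref{eq:flat} and \eqref{eq:cond} from the success probability of $\mathcal{Q}_1$ alone, and the curvature bootstrap in Lemmas \ref{lem:avg}--\ref{lem:one}.

\section{Conclusion}\label{sec:concl}
On well-conditioned matrices with coherence near $N^{-1/2}$, iterative thresholding recovers random signals up to the sparsity reached by $\ell_1$ minimization, apart from an arbitrarily small fraction of $N$. It needs only polylogarithmically many iterations per bit of accuracy.

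The result is asymptotic, and its constants are far too large to serve as a tuning rule. The iteration count is polynomial in $K$, so it is polylogarithmic only when $\mu\sqrt N$ and $N/n$ are. The proof also uses all three changes that we made to IST: the slowly rising threshold, the random weights and the clipping. We do not know whether unmodified IST with a slowly decreasing threshold has the same guarantee, or whether the dependence on $\mu\sqrt N$ is necessary.

\end{document}
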